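# An Algorithm with Optimal Competitive Ratio for Minimizing the Product of Two Affine Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a branch and bound algorithm for minimizing the product of two affine fractional functions, with positive denominators and numerators of any sign, over a compact convex set. It reaches absolute error $\varepsilon$ after $O(\chi\log(2+R/(\varepsilon\chi^2)))$ exactly solved convex subproblems. Here $R$ measures the ranges of the ratios, and $\chi$ is the least number of vertices of a polytope that encloses the three-dimensional outcome set and certifies the optimal value to within $\varepsilon$. We compare the algorithm, instance by instance, with all error-free methods that examine the outcome set through convex programs in a bounded number of its points. For $R\le1$ it is within a factor $O(\log(1/\varepsilon))$ of the best of them as $\varepsilon\to0$, and no such method, even a randomized one, guarantees a factor of smaller order. If the methods may examine an image of the feasible set of fixed dimension $d\ge4$, the same algorithm again has the optimal factor, which is then of order $\varepsilon^{-(m-1)/(2m)}$ with $m=\lfloor d/2\rfloor$. On rational polytopes the running time is $\chi$ times a polynomial, and the exponent of $\chi$ cannot be lowered deterministically unless the Strong Exponential Time Hypothesis fails.

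**Key words:** Product of fractional functions, branch and bound, optimality certificate, competitive ratio, lower complexity bounds.

## 1. Introduction

The effort of a branch and bound method varies greatly from one instance to another. Neither a convergence theorem nor a worst-case estimate says whether the effort spent on a given instance was needed. We answer this question for the problem

$$
f_*:=\min\Big\{f(x):=\frac{f_1(x)}{f_2(x)}\,\frac{f_3(x)}{f_4(x)}:\ x\in D\Big\},\tag{P}
$$

where the $f_i$ are affine, $D\subset\mathbb R^n$ is nonempty, compact and convex, and $f_2,f_4>0$ on $D$. An *$\varepsilon$-solution* is a point $x\in D$ with $f(x)\le f_*+\varepsilon$.

Konno and Yajima [14] treated (P) over polytopes. Muu, Tam and Schaible [18] allowed any compact convex $D$ and branched only on the value of $f_1/f_2$. Their main theorem asserts convergence of the lower and upper bounds, without a rate. The problem is NP-hard already for $f_2=f_4=1$ [15]. For polytopes, and under positivity assumptions, Depetrini and Locatelli [7] and Mittal and Schulz [17] gave approximation schemes whose work is polynomial in the reciprocal of the relative error. For quadratic objectives with one negative eigenvalue, a number of subproblems of order $\varepsilon^{-1/2}$ goes back to Vavasis [20]. All of these are worst-case estimates. Analyses of the cluster effect, such as [8], give much smaller counts but assume nondegenerate minimizers.

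Comparisons with the best method for each instance are known in other settings. For Lipschitz functions given by their values, see [10, 2, 21]. Two planar results are closer to ours. Daskalakis, Diakonikolas and Yannakakis [5] showed that the chord algorithm approximates a convex curve with competitive ratio of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, while every algorithm has ratio $\Omega(\log\log(1/\varepsilon))$. Har-Peled, Jones and Rahul [11] classified a finite set against a planar convex body with a number of separation queries within a polylogarithmic factor of the optimum. The use of a small enclosing polytope as a benchmark is in the spirit of these papers. We know of no earlier result of this kind for (P).

In this paper we add one linear equation to the bounding problem of [18] and bisect at midpoints. The resulting bound is of Lagrangian type, and such bounds are well established [3, 9]. What is new is the analysis.

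* The number of iterations is $O(\chi\log(2+R/(\varepsilon\chi^2)))$, where $\chi$ is the size of a smallest certificate and $R$ is a range parameter, both defined in Section 2. No regularity is assumed. In particular, the gap is $O(k^{-2})$ after $k$ iterations, and it decreases geometrically on every polytope (Theorem 1).
* The same count holds when the product appears in a constraint that affects the optimal value (Theorem 2).
* For (P), both this count and the competitive ratio have the best possible order among error-free methods that learn about a fixed-dimensional image of $D$ through convex programs in a bounded number of its points (Theorem 3). The competing methods need not use a tree, a partition or a prescribed relaxation. They may be tailored to the instance, and they work to the same tolerance.
* For explicitly given polytopes, the exponent of $\chi$ in the running time is optimal among deterministic algorithms under the Strong Exponential Time Hypothesis (Theorem 4).

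Subproblems are assumed to be solved exactly, as in [18]. We report no numerical experiments.

## 2. An Algorithm for the Product of Two Affine Fractional Functions over a Convex Set

Put

$$
y(x)=(t,s,w):=\frac{(f_1(x),f_3(x),f_4(x))}{f_2(x)},\qquad Y:=y(D),\qquad g(y):=\frac{ts}{w}.
$$

The *outcome set* $Y$ is compact and convex, being a projective image of $D$, and $f(x)=g(y(x))$. Let $I_0=[t_0,T_0]$ and $[s_0,S_0]$ be the ranges of $t$ and $s$ on $Y$, let $w_0:=\min_Yw>0$, and set

$$
R:=\frac{(T_0-t_0)(S_0-s_0)}{w_0}.
$$

An *$\varepsilon$-certificate* is a polytope $P$ such that $Y\subseteq P\subset\{w>0\}$ and $g\ge f_*-\varepsilon$ on $P$. Let $\chi(\varepsilon)$ be the least number of vertices of an $\varepsilon$-certificate. This number is nonincreasing in $\varepsilon$, and it is finite for $\varepsilon>0$ by continuity. If $D$ is a polytope, then $\chi(0)$ is finite too.

Let $I=[a,b]\subseteq I_0$. A *pair for $I$* consists of points $y^a,y^b\in Y$ with $t^a,t^b\in I$ and a weight $\theta\in[0,1]$ such that $\bar y:=(1-\theta)y^a+\theta y^b$ satisfies

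$$
\bar t=(1-\theta)a+\theta b. \tag{1}
$$

For a function $G(\tau,y)$ write $G^a:=G(a,y^a)$, $G^b:=G(b,y^b)$ and $\langle G\rangle:=(1-\theta)G^a+\theta G^b$. Then (1) reads $\langle\tau\rangle=\langle t\rangle$, and

$$
\langle GH\rangle=\langle G\rangle\langle H\rangle+\theta(1-\theta)(G^b-G^a)(H^b-H^a). \tag{2}
$$

The *value* and the *error* of the pair are

$$
\operatorname{val}:=\langle\tau s\rangle/\bar w,\qquad \gamma:=g(\bar y)-\operatorname{val}.
$$

Let $\beta(I)$ be the least value of a pair for $I$. Every $y\in Y$ with $t\in I$ gives a pair with $y^a=y^b=y$ and value $g(y)$. Hence $\beta(I)$ is a lower bound for $g$ on $\{y\in Y:t\in I\}$.

This bound is computed by one convex program. As in [4], let $\hat D:=\{\mu(x,1):x\in D,\ \mu\ge0\}$, and let $F_i$ be the linear form with $F_i(x,1)=f_i(x)$. Then

$$
\begin{aligned}
\beta(I)=\min\ \ &aF_3(u)+bF_3(v)\\
\text{s.t. }\ &u,v\in\hat D,\qquad F_4(u+v)=1,\\
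&aF_2(u)\le F_1(u)\le bF_2(u),\qquad aF_2(v)\le F_1(v)\le bF_2(v),\\
&F_1(u+v)=aF_2(u)+bF_2(v).
\end{aligned}\tag{3}
$$

Indeed, pairs correspond to feasible points of (3) by taking $\theta=F_2(v)/F_2(u+v)$ and letting $y^a,y^b$ be the outcomes of the points of $D$ on the rays of $u,v$. If one of $u,v$ is zero, take $y^a=y^b$. For an optimal $(u,v)$, let $x^I\in D$ be the point on the ray of $u+v$. Then $y(x^I)=\bar y$, so the optimal pair has error $f(x^I)-\beta(I)$. If $D$ is a polytope, (3) is a linear program.

**ALGORITHM 1**

*Initialization.* Choose $\varepsilon\ge0$. Compute $I_0$, solve (3) for $I_0$, and set $\mathcal M_0:=\{I_0\}$.

*Iteration $k$ $(k=0,1,\dots)$.*

(a) Select $I_k\in\mathcal M_k$ with the least bound and put $\beta_k:=\beta(I_k)$. Let $x^k$ be the best of all points $x^I$ found so far, and put $\alpha_k:=f(x^k)$.

(b) If $\alpha_k-\beta_k\le\varepsilon$, stop and return $x^k$.

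(c) Otherwise bisect $I_k$ at its midpoint and solve (3) for both halves. Obtain $\mathcal M_{k+1}$ from $\mathcal M_k$ by replacing $I_k$ with these halves.

REMARKS. (1) The algorithm needs neither $R$ nor a certificate. A run with $k$ bisections solves $2k+3$ subproblems.

(2) The intervals of $\mathcal M_k$ cover $I_0$, so $\beta_k\le f_*\le\alpha_k$. Moreover, $\beta_k$ is nondecreasing. To see this, let $(u',v')$ be feasible for $[a',b']\subseteq[a,b]$, and write $a'=(1-p)a+pb$ and $b'=(1-p')a+p'b$. The vectors $u=(1-p)u'+(1-p')v'$ and $v=pu'+p'v'$ satisfy $u+v=u'+v'$ and $au+bv=a'u'+b'v'$. They are therefore feasible for $[a,b]$ with the same value.

(3) Deleting the last equation of (3) gives the bound of [18]. The equation cannot be spared. For $D=[1,2]$, $f_1=f_4=x$ and $f_2=f_3=1$ we have $f\equiv1$ and $\chi(0)=2$. The bound of [18] on $[a,b]$ is $a/b$, so it needs $\Omega(1/\varepsilon)$ intervals under every branching rule.

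We now count the iterations. Write $\log^+z:=\log_2\max\{1,z\}$.

**THEOREM 1.** *(i) If $\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-solution. For every real $\chi\ge\chi(\varepsilon)$, the number of bisections is at most*

$$
\min\Big\{\,18\chi\Big(5+\log^+\frac{R}{\varepsilon\chi^2}\Big),\ \ 6\sqrt{R/\varepsilon}\,\Big\}. \tag{4}
$$

*(ii) If $\varepsilon=0$, then $\alpha_k-\beta_k\le36R/(k+1)^2$ at every iteration. If also $\chi:=\chi(0)$ is finite, then*

$$
\alpha_k-\beta_k\le32R\chi^{-2}\,2^{-k/(18\chi)}\qquad(k\ge90\chi).
$$

*In particular, either the algorithm stops at an optimal solution, or $\beta_k\nearrow f_*$, $\alpha_k\searrow f_*$ and all limit points of $\{x^k\}$ are optimal.*

The proof rests on four lemmas. With Section 3 in mind, we state them in the following setting.

> (H) $\varepsilon>0$, the set $Y'\subseteq Y$ is nonempty and convex, and $g\ge\lambda$ on $Y'$. The polytope $P$ has at most $\chi$ vertices, $Y'\subseteq P\subset\{w>0\}$, and $g\ge\lambda-\varepsilon$ on $P$.

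**LEMMA 1.** *Under (H), there is a set $Z$ of at most $6\chi$ points of the interval $t(P)$, including its endpoints, with the following property. On each closed interval $J$ between consecutive points of $Z$ there are affine functions $\kappa,p$ such that*

$$
\tau s-(\lambda-\varepsilon)w+\kappa(\tau)t-p(\tau)\ge0\qquad(\tau\in J,\ y\in P), \tag{5}
$$

*and $\varphi(\tau):=p(\tau)-\tau\kappa(\tau)$ is nonnegative and monotone on $J$.*

*Proof.* Let $(t_i,s_i,w_i)$ be the vertices of $P$, and put

$$
Q:=\{(\tau,\kappa,p)\in\mathbb R^3:\ p\le\tau s_i-(\lambda-\varepsilon)w_i+\kappa t_i\ \text{ for all }i\}.
$$

If $Q$ has vertices, one more inequality makes it a polytope and keeps them all. By Euler's formula, $Q$ thus has at most $2\chi$ vertices. Let $Z_0$ consist of the $t_i$ and of those first coordinates of vertices of $Q$ that lie in $t(P)$. Then $|Z_0|\le3\chi$.

Let $\tau\in t(P)\setminus Z_0$. Linear programming duality gives

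$$
\max_\kappa\min_i\{\tau s_i-(\lambda-\varepsilon)w_i+\kappa(t_i-\tau)\}
=\min\{\tau s-(\lambda-\varepsilon)w:\ y\in P,\ t=\tau\}\ge0. \tag{6}
$$

The slopes $t_i-\tau$ are nonzero and take both signs. Hence the maximizer $\kappa(\tau)$ is unique. It is characterized by the fact that two indices with $t_i<\tau<t_j$ attain the inner minimum. Let $p(\tau)$ be the largest $p$ with $(\tau,\kappa(\tau),p)\in Q$. Then (5) holds at $\tau$, and $\varphi(\tau)$ is the nonnegative number in (6).

The face of $Q$ on which constraints $i$ and $j$ are tight lies in a line. Along this line $\kappa$ and $p$ are affine in $\tau$, because $t_i\ne t_j$. The point $(\tau,\kappa(\tau),p(\tau))$ belongs to the face and is not a vertex. So all nearby points of the line belong to the face, and by the characterization above they give the maximizers for nearby $\tau$.

Thus $\kappa$ and $p$ are locally affine, and hence affine between consecutive points of $Z_0$. The inequalities extend to the endpoints by continuity. On each such interval $\varphi$ has degree at most two, so one further point divides it into monotone pieces. ∎

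For a pair for $[a,b]$, put $\Delta:=b-a$ and $\tau':=2\tau-\bar t$. Both values of $\tau'$ lie in $[a-\Delta,b+\Delta]$, and

$$
\langle\tau'\rangle=\bar t,\qquad \langle\tau's\rangle=2\langle\tau s\rangle-\bar t\bar s=\bar w(\operatorname{val}-\gamma). \tag{7}
$$

The error enters (7) with a negative sign. Valid inequalities evaluated at $\tau'$ therefore control the error as well as the value.

**LEMMA 2.** *Under (H), let $I=[a,b]$ have length $\Delta>0$ and distance at least $\Delta$ from $Z$. Then every pair for $I$ with points in $Y'$ satisfies $\gamma\le\operatorname{val}-\lambda+\varepsilon$.*

*Proof.* Since $\bar t\in I\cap t(P)$, one interval $J$ of Lemma 1 contains $[a-\Delta,b+\Delta]$. Let $\kappa_1$ be the slope of $\kappa$ on $J$. The coefficient of $\tau^2$ in $\varphi$ is $-\kappa_1$. We claim that

$$
\varphi(\bar t)\ge|\kappa_1|\Delta^2. \tag{8}
$$

If $\kappa_1\ge0$, this follows from $\varphi(\bar t)=\frac12(\varphi(\bar t-\Delta)+\varphi(\bar t+\Delta))+\kappa_1\Delta^2$. If $\kappa_1<0$ and $\varphi$ is nondecreasing, it follows from $\varphi(\bar t)=\varphi(\bar t-\Delta)+\varphi'(\bar t-\Delta)\Delta+|\kappa_1|\Delta^2$. The remaining case is symmetric.

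By (2) and (8),

$$
\langle\kappa(\tau')t-p(\tau')\rangle=-\varphi(\bar t)+2\kappa_1\theta(1-\theta)\Delta(t^b-t^a)\le-\varphi(\bar t)+\tfrac12|\kappa_1|\Delta^2\le0 .
$$

Average (5) at $(\tau',y)$ and use (7). This gives $\bar w(\operatorname{val}-\gamma-\lambda+\varepsilon)\ge0$. ∎

For $h(y):=ts-\lambda w$ and convex weights $\omega_i$ we have the identity

$$
h\Big(\sum_i\omega_iy_i\Big)=\sum_i\omega_ih(y_i)-\sum_{i<j}\omega_i\omega_j(t_i-t_j)(s_i-s_j). \tag{9}
$$

The next lemma is a one-dimensional relative of the extension theorems for monotone sets [6].

**LEMMA 3.** *Under (H), there is a nonincreasing function $\sigma:\mathbb R\to[s_0,S_0]$ such that*

$$
\tau s-\lambda w+\sigma(\tau)(t-\tau)\ge0\qquad(\tau\in\mathbb R,\ y\in Y'). \tag{10}
$$

*Proof.* We have $h\ge0$ on $Y'$, and (10) says that $h(y)\ge(t-\tau)(s-\sigma(\tau))$. Define

$$
\sigma(\tau):=\sup\Big(\{s_0\}\cup\Big\{s-\frac{h(y)}{t-\tau}:\ y\in Y',\ t>\tau\Big\}\Big).
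$$

This function is nonincreasing, takes values in $[s_0,S_0]$, and satisfies (10) when $t\ge\tau$.

Let $y_1\in Y'$ with $t_1<\tau$. We must show that $\sigma(\tau)\le s_1+h(y_1)/(\tau-t_1)$. The right side is at least $s_0$. For $y_2\in Y'$ with $t_2>\tau$, apply (9) to the point of $[y_1,y_2]$ with first coordinate $\tau$, and divide by $\omega_1\omega_2(t_2-t_1)$. We obtain

$$
\frac{h(y_1)}{\tau-t_1}+\frac{h(y_2)}{t_2-\tau}-(s_2-s_1)\ge0,
$$

which completes the proof. ∎

Suppose $t_0<T_0$. The *dyadic intervals of level $j$* are the $2^j$ equal parts of $I_0$. Call a dyadic interval *critical* if it has a pair with points in $Y'$, $\operatorname{val}\le\lambda$ and $\gamma>\varepsilon$.

**LEMMA 4.** *Under (H), the number of critical intervals is at most (4).*

*Proof.* Let $n_j$ be their number at level $j$, and put $\Delta:=2^{-j}(T_0-t_0)$. By Lemma 2, each of them has distance less than $\Delta$ from a point of $Z$. A point accounts for at most three intervals of one level, so $n_j\le18\chi$.

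For a critical interval $[a,b]$, average (10) at $(\tau',y)$. Since $\langle t-\tau'\rangle=0$, formulas (2) and (7) give

$$
0\le\bar w(\operatorname{val}-\gamma-\lambda)+\theta(1-\theta)\big(\sigma(2a-\bar t)-\sigma(2b-\bar t)\big)(2\Delta+t^a-t^b).
$$

Consequently

$$
w_0\varepsilon\le\tfrac34\Delta\,\big(\sigma(a-\Delta)-\sigma(b+\Delta)\big).
$$

Over all intervals of level $j$, the differences of $\sigma$ on the right are nonnegative and telescope to at most $3(S_0-s_0)$. With $A:=9R/(4\varepsilon)$ and $B:=18\chi$ we have shown that

$$
n_j\le\min\{2^j,\ B,\ A2^{-j}\}. \tag{11}
$$

Summing the first and third bounds on the two sides of $2^j=\sqrt A$ gives $\sum_jn_j\le4\sqrt A=6\sqrt{R/\varepsilon}$.

For the other estimate, the levels with $2^j\le B$ contribute at most $2B$, and so do those with $A2^{-j}\le B$. At most $1+\log^+(A/B^2)$ levels remain, and each contributes at most $B$. Finally, $A/B^2\le R/(\varepsilon\chi^2)$. ∎

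*Proof of Theorem 1.* If $t_0=T_0$, every pair has error zero and the algorithm stops at once. Assume $t_0<T_0$.

(i) Take $Y'=Y$, $\lambda=f_*$ and a smallest $\varepsilon$-certificate $P$. If $I_k$ is bisected, its optimal pair has value $\beta_k\le f_*$ and error $f(x^{I_k})-\beta_k\ge\alpha_k-\beta_k>\varepsilon$. Thus $I_k$ is critical, and Lemma 4 applies. At termination, $f(x^k)\le\beta_k+\varepsilon\le f_*+\varepsilon$.

(ii) The gaps are nonincreasing by Remark 2. So for $0<\varepsilon'<\alpha_k-\beta_k$, the same run with tolerance $\varepsilon'$ makes at least $k+1$ bisections. Apply (i), solve for $\varepsilon'$, and let $\varepsilon'$ tend to $\alpha_k-\beta_k$. The last assertion follows from the continuity of $f$. ∎

REMARK. Theorem 1 also holds for the objective $(f_1f_3/f_2+f_5)/f_4$ with $f_5$ affine. Append the coordinate $c=f_5/f_2$ to $y$, take certificates in $\mathbb R^4$, and add $F_5(u+v)$ to the objective of (3). In the proofs, replace $ts$, $\tau s$ and $\tau's$ by $ts+c$, $\tau s+c$ and $\tau's+c$. This covers the sum of two ratios ($f_3=f_4$) and an affine function plus a product of two affine functions ($f_2=f_4=1$).

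## 3. Linear Fractional Programs with a Product Constraint

Let $f_5,f_6$ be affine with $f_6>0$ on $D$, and let $\lambda\in\mathbb R$. The second problem of [18] is

$$
z_*:=\min\{f_5(x)/f_6(x):\ x\in D,\ f(x)\le\lambda\}, \tag{P$_1$}
$$

with $z_*=+\infty$ if there is no feasible point. As in [18], an $\varepsilon$-solution of $(\mathrm P_1)$ is a point $x\in D$ with $f(x)\le\lambda+\varepsilon$ and $f_5(x)/f_6(x)\le z_*$.

For $I=[a,b]$, let $\tilde\beta(I)$ be the least $z$ for which the constraints of (3) can be met together with

$$
aF_3(u)+bF_3(v)\le\lambda,\qquad F_5(u)\le zF_6(u),\qquad F_5(v)\le zF_6(v). \tag{12}
$$

Put $\tilde\beta(I)=+\infty$ if there is no such $z$. This is a quasiconvex program, and a finite minimum is attained by compactness. Define $x^I$ from a minimizer as before.

**ALGORITHM 2**

*Initialization.* Choose $\varepsilon>0$, compute $I_0$ and $\tilde\beta(I_0)$, and set $\mathcal M_0:=\{I_0\}$.

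*Iteration $k$ $(k=0,1,\dots)$.*

(a) Select $I_k\in\mathcal M_k$ with the least bound. If this bound is $+\infty$, stop and report infeasibility.

(b) If $f(x^{I_k})\le\lambda+\varepsilon$, stop and return $x^{I_k}$.

(c) Otherwise replace $I_k$ by its two halves to obtain $\mathcal M_{k+1}$, and compute their bounds.

**THEOREM 2.** *Assume $z_*>\min_Df_5/f_6$, and put $D_*:=\{x\in D:f_5(x)/f_6(x)\le z_*\}$. Let $P$ be any polytope with at most $\chi$ vertices such that $y(D_*)\subseteq P\subset\{w>0\}$ and $g\ge\lambda-\varepsilon$ on $P$; such polytopes exist for large $\chi$. Then Algorithm 2 returns an $\varepsilon$-solution or correctly reports infeasibility, and its number of bisections is at most (4).*

*Proof.* Suppose that $f(x)<\lambda$ for some $x\in D_*$. Then $z_*$ is finite, and a short step from $x$ towards a minimizer of $f_5/f_6$ on $D$ gives a feasible point with value below $z_*$. This is impossible, so $f\ge\lambda$ on $D_*$. Hence $P$ exists by continuity, and (H) holds with $Y'=y(D_*)$.

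A feasible point $x$ with $f_1(x)/f_2(x)\in I$ gives a solution of (12) with $u,v$ on the ray of $(x,1)$ and $z=f_5(x)/f_6(x)$. Therefore $\tilde\beta(I_k)\le z_*$, which justifies (a). If this bound is finite, the minimizing $u,v$ lie in the cone over $D_*$. Thus $x^{I_k}\in D_*$, which justifies (b). If $I_k$ is bisected, its pair has points in $Y'$, value at most $\lambda$, and $g(\bar y)>\lambda+\varepsilon$. So $I_k$ is critical, and Lemma 4 applies. ∎

REMARK. One may first run Algorithm 1 on the set of minimizers of $f_5/f_6$ over $D$. Either its output is an $\varepsilon$-solution of $(\mathrm P_1)$, or $f>\lambda$ on that set and the assumption of Theorem 2 holds.

## 4. Comparison with Other Methods

We return to (P). Fix integers $d\ge3$ and $q\ge2$, and put $m:=\lfloor d/2\rfloor$. Let $l_1,\dots,l_d$ be affine functions such that $f_1,f_3,f_4$ are linear combinations of $f_2,l_1,\dots,l_d$, and let

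$$
X:=\{(l_1(x),\dots,l_d(x))/f_2(x):\ x\in D\}\subset\mathbb R^d .
$$

Then $t,s,w$ become affine functions on $\mathbb R^d$ that map $X$ onto $Y$. The basic case is $d=3$ and $X=Y$. With $d=4$ and $l_4=1$, a method can also work with the values $f_1,\dots,f_4$ themselves. With $d\ge n$, it can be given access to all of $D$.

Accordingly, an *instance* consists of affine functions $t,s,w$ on $\mathbb R^d$, a polytope $\Omega\subset\{w>0\}$ given by at most $2d+1$ inequalities, and a nonempty compact convex set $X\subseteq\Omega$. Every compact subset of $\{w>0\}$ lies in such an $\Omega$. Every instance is a case of (P), with $D=X$ and $f_2=1$.

A *method* is given $t,s,w,\Omega$ and $\varepsilon>0$, and learns about $X$ through calls. Let $K:=\{\mu(\xi,1):\xi\in X,\ \mu\ge0\}$. A *call* names a compact convex set $C\subset(\mathbb R^{d+1})^q$ and a lower semicontinuous quasiconvex function $\psi$ on $C$. The *reply* is a minimizer of $\psi$ on $C\cap K^q$, or the statement that this set is empty.

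A method may be randomized and may compute without limit between calls. It must be *error-free*: for every instance, all correct replies and all random choices, its output is a point $\xi\in X$ with $g(\xi)\le f_*+\varepsilon$. Its *cost* on an instance is the expected number of calls under the least favourable rule for choosing correct replies. Let $\operatorname{opt}$ be the infimum of the costs of all methods on the instance.

The subproblems of [18] for (P) are calls. So is (3), after restricting $u,v$ to the cone over $\Omega$. Thus Algorithm 1 is a method for all $d$ and $q$. Put

$$
\rho(L):=\begin{cases}\log_2(2+L),&d=3,\\ (1+L)^{(m-1)/(2m)},&d\ge4.\end{cases}
$$

**THEOREM 3.** *There are positive constants $c_1,c_2,\varepsilon_0$, depending only on $d$ and $q$, with the following properties.*

*(i) On every instance and for every $\varepsilon>0$, the cost of Algorithm 1 is at most $c_1\,\rho(R/\varepsilon)\,(1+\operatorname{opt})$.*

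*(ii) For every method and every $\varepsilon\le\varepsilon_0$, there is an instance with $R\le1$ on which the cost is at least $c_2\,\rho(1/\varepsilon)\,(1+\operatorname{opt})$.*

*(iii) For every method, every integer $\nu\ge1$ and every $\varepsilon\le10^{-5}\nu^{-2}$, there is an instance with $R\le1$ and $\chi(\varepsilon)\le2\nu+1$ on which the cost is at least $c_2\,\nu\log_2(1/(\varepsilon\nu^2))$.*

Parts (i) and (ii) determine the order of the best competitive ratio. Part (iii) shows that (4) has the right order jointly in $\chi$ and $\varepsilon$. We first show that a reply can be justified by $q$ linear inequalities.

**LEMMA 5.** *For every correct reply to a call, there is a set $\mathcal A$ of at most $q$ affine functions on $\operatorname{aff}X$, nonnegative on $X$ and positive on its relative interior, with the following property. The reply remains correct for $\operatorname{conv}(X\cup\{\xi\})$ whenever $\xi\in\operatorname{aff}X$ and all functions of $\mathcal A$ are positive at $\xi$.*

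*Proof.* Let $V$ be the linear span of $K$. We prove the following claim by induction on $q\ge1$. If a convex set $C'$ is disjoint from $K^q$, there is a set $\mathcal A$ of at most $q$ nonzero linear forms on $V$, nonnegative on $K$, such that $C'$ is also disjoint from $K_{\mathcal A}^q$, where

$$
K_{\mathcal A}:=K\cup\{u\in V:\ \Lambda(u)>0\text{ for all }\Lambda\in\mathcal A\}.
$$

We may assume $C'\subseteq V^q$. If $C'$ is empty, take $\mathcal A=\emptyset$. Otherwise, separation in $V^q$ gives forms $\Lambda_1,\dots,\Lambda_q$, not all zero and each nonnegative on $K$, with $\sum_j\Lambda_j(u_j)\le0$ on $C'$. Let $J:=\{j:\Lambda_j\ne0\}$, and put these $|J|$ forms into $\mathcal A$.

Whatever forms are added later, every point of $C'\cap K_{\mathcal A}^q$ has $u_j\in K$ for all $j\in J$, since otherwise the sum would be positive. If $|J|=q$, we are done. If not, project $\{u\in C':u_j\in K\ (j\in J)\}$ onto the other coordinates. The projection is convex and disjoint from $K^{q-|J|}$. Adding the forms supplied for it by the induction hypothesis proves the claim.

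Apply the claim to $C'=C$ if the reply is "empty", and to $C'=\{u\in C:\psi(u)<\psi(u^*)\}$ if the reply is $u^*$. The functions $\Lambda(\cdot,1)$ are positive on the relative interior of $X$, because the forms are nonzero on $V$ and nonnegative on $K$. If they are positive at $\xi$, the cone over $\operatorname{conv}(X\cup\{\xi\})$ contains $K$ and lies in $K_{\mathcal A}$. So the reply remains correct. ∎

**LEMMA 6.** *Let $P\subset\mathbb R^d$ be a polytope given by $r$ inequalities, on which $t,s\in[1,2]$, $w\in[1,4]$ and $g\ge1$. Let $\xi_1,\dots,\xi_M\in P$, with $M\ge3$, satisfy*

$$
g(\xi_i)<1+\varepsilon,\qquad\big(t(\xi_i)-t(\xi_j)\big)\big(s(\xi_i)-s(\xi_j)\big)\le-32\varepsilon\quad(i\ne j). \tag{13}
$$

*Then every method has cost at least $M/(4q)$ on some instance for which $R\le1$, $\operatorname{opt}\le r+1$, and the image of $P$ under $(t,s,w)$ is an $\varepsilon$-certificate.*

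*Proof.* Fix an admissible $\Omega\supseteq P$. Let $X_0$ be the convex hull of the midpoints $(\xi_i+\xi_j)/2$, $i\ne j$. Its points are combinations of the $\xi_i$ with weights $\omega_i\le1/2$, so that

$$
\sum_{i<j}\omega_i\omega_j=\tfrac12\Big(1-\sum_i\omega_i^2\Big)\ge\tfrac14 .
$$

By (9) with $\lambda=1$, we have $ts-w\ge8\varepsilon$ on $X_0$. Hence $g\ge1+2\varepsilon$ there.

Since $M\ge3$, each $\xi_i$ lies in $\operatorname{aff}X_0$. Move $\xi_i$ slightly towards a relative interior point of $X_0$, to a point $\xi_i'$ that still has $g(\xi_i')<1+\varepsilon$. Put $X_i:=\operatorname{conv}(X_0\cup\{\xi_i'\})$. The minimum of $g$ on $X_i$ lies in $[1,1+\varepsilon)$. So no point of $X_0$ is an $\varepsilon$-solution for $X_i$, and the image of $P$ is an $\varepsilon$-certificate. Clearly $R\le1$.

A method tailored to $X_i$ tests $X\subseteq P$ with $r$ calls and $\xi_i'\in X$ with one more. It returns $\xi_i'$ if all tests succeed, and runs Algorithm 1 otherwise. Hence $\operatorname{opt}\le r+1$ on $X_i$.

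Now take any method. For each possible call, fix a reply that is correct for $X_0$, and use the same reply on $X_i$ whenever it is correct there. Fix the random choices, and consider the first $N:=\lfloor M/(2q)\rfloor$ calls on $X_0$, or all calls if there are fewer. Lemma 5 attaches at most $M/2$ affine functions to them. Each is nonnegative at all midpoints, so it is negative at no more than one $\xi_i$.

For at least $M/2$ indices $i$, all these functions are therefore nonnegative at $\xi_i$ and positive at $\xi_i'$. For such $i$, the run on $X_i$ agrees with the run on $X_0$ throughout these calls. It cannot stop by then, since its output would lie in $X_0$. So it makes at least $N+1>M/(2q)$ calls. Averaging over $i$ and over the random choices proves the lemma. ∎

*Proof of Theorem 3.* (i) Some run of some method on the instance makes $N\le1+\operatorname{opt}$ calls. Let $\xi^\circ\in X$ be its output. Let $P'$ be the set of points of $\Omega\cap\operatorname{aff}X$ at which all the functions attached to its replies by Lemma 5 are nonnegative. Then $X\subseteq P'$.

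If these functions are all positive at $\xi\in P'$, the same run is a valid run on $\operatorname{conv}(X\cup\{\xi\})$. Hence

$$
g(\xi)\ge g(\xi^\circ)-\varepsilon\ge f_*-\varepsilon .
$$

Such points are dense in $P'$, as one sees by moving towards the relative interior of $X$. So the image of $P'$ is an $\varepsilon$-certificate.

By the upper bound theorem [16], a polytope of dimension at most $d$ with $r$ facets has $O(r^m)$ vertices, the constant depending only on $d$. Since $P'$ has at most $qN+2d+1$ facets,

$$
\chi(\varepsilon)\le\chi:=c\,(1+\operatorname{opt})^m
$$

for some $c=c(d,q)\ge1$. For $d=3$ we have $m=1$, and the first bound in (4) proves the assertion.

Let $d\ge4$ and $z:=\sqrt{R/\varepsilon}\,/\chi$. Then (4) equals $\chi\min\{18(5+2\log^+z),\,6z\}$. Since $1/2\le1-1/m<1$, this is at most a constant times

$$
\chi z^{1-1/m}=\chi^{1/m}(R/\varepsilon)^{(m-1)/(2m)},
$$

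which proves (i).

(iii) Let $t,s,w$ be the first three coordinates, and set any others to zero. On the surface $w=ts$, take the points with $(t,s)$-coordinates

$$
E_i=\Big(1+\frac i\nu,\ 2-\frac i\nu\Big)\quad(0\le i\le\nu),\qquad
G_i=\Big(1+\frac i\nu,\ 2-\frac{i+1}\nu\Big)\quad(0\le i<\nu).
$$

Let $P$ be their convex hull. It has at most $2\nu+1$ vertices and is given by $O(\nu)$ inequalities. Along $E_0,G_0,E_1,G_1,\dots$, the coordinate $t$ never decreases and $s$ never increases. So (9) gives $g\ge1$ on $P$.

For integers $j\ge0$ with $100^j\le1/(2\varepsilon\nu^2)$, put $a_j:=100^{-j}/(2\nu)$ and $b_j:=\varepsilon\nu100^j$. Both numbers lie in $(0,1/(2\nu)]$. For $0\le i<\nu$, define

$$
\xi_{ij}:=(1-\nu a_j-\nu b_j)G_i+\nu a_jE_{i+1}+\nu b_jE_i\in P .
$$

Its $(t,s)$-coordinates exceed those of $G_i$ by $(a_j,b_j)$. By (9), $ts-w=a_jb_j=\varepsilon/2$ at this point, so $g(\xi_{ij})<1+\varepsilon$.

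For two of these points with the same $i$, the product in (13) is at most $-(\varepsilon/2)\,99^2/100<-32\varepsilon$. For different $i$ it is at most $-1/(4\nu^2)<-32\varepsilon$. The number of points is

$$
M=\nu\Big(1+\Big\lfloor\log_{100}\frac1{2\varepsilon\nu^2}\Big\rfloor\Big)\ge3,
$$

and Lemma 6 proves (iii).

(ii) For $d=3$, use the preceding construction with $\nu=1$. Lemma 6 then also gives $\operatorname{opt}=O(1)$.

For $d\ge4$ we use a deformed product of polygons, following the idea of Amenta and Ziegler [1]. The coordinates are $x_1,e_1,\dots,x_m,e_m$, and one more coordinate is fixed at zero if $d$ is odd. Put $x_0=e_0=0$, let $N\ge3$, and write $\eta_j(x):=4j+(-1)^jx$ for $0\le j<N$. For $k=1,\dots,m$, with the abbreviations $x=x_{k-1}$, $e=e_{k-1}$, $u=4Nx_k$ and $v=16N^2e_k$, impose

$$
\begin{gathered}
\eta_0(x)\le u\le\eta_{N-1}(x),\qquad e_k\le1,\\
v\ge(8j+4)u-16j(j+1)-4(-1)^jx+e\qquad(0\le j\le N-2).
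\end{gathered}
$$

These $r\le m(N+2)+2$ linear inequalities define $P$. The last family can be rewritten as

$$
v-u^2\ge-(u-\eta_j(x))(u-\eta_{j+1}(x))+e-x^2 . \tag{14}
$$

For $x\in[0,1]$, the numbers $\eta_j(x)$ increase with $j$ and lie in $[0,4N]$. Choosing $j$ with $\eta_j(x)\le u\le\eta_{j+1}(x)$, we find by induction that $0\le x_k\le1$ and $x_k^2\le e_k\le1$ on $P$. Set

$$
t=1+x_m,\qquad s=2-x_m,\qquad w=2+x_m-e_m .
$$

Then $ts-w=e_m-x_m^2\ge0$, and $P$ meets the conditions of Lemma 6.

Each sequence $(j_1,\dots,j_m)\in\{0,\dots,N-1\}^m$ defines a point by $4Nx_k=\eta_{j_k}(x_{k-1})$ and $e_k=x_k^2$. This point belongs to $P$ by (14), and it has $g=1$. If two sequences differ last at position $k$, their values of $x_k$ differ by at least $2/(4N)$. Each later step divides the difference by $4N$. So their values of $x_m$ differ by at least $(4N)^{-m}$.

Thus (13) holds for these $M=N^m$ points if $N=\lfloor(32\varepsilon)^{-1/(2m)}/4\rfloor$, which is at least $3$ for small $\varepsilon$. By Lemma 6, on some instance the cost divided by $1+\operatorname{opt}$ is at least $N^m/(4q(r+2))$. This is of order $N^{m-1}$, that is, of order $\varepsilon^{-(m-1)/(2m)}$. ∎

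Finally, we drop the restriction to calls and let an algorithm read the description of $D$. The Strong Exponential Time Hypothesis [12] implies that, for every $\eta>0$, satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided deterministically in time $2^{(1-\eta)n}$ times a polynomial in the length of the formula.

**THEOREM 4.** *Let $D$ be a polytope given by inequalities, let the data of (P) be rational with total length $\ell$, and let $\varepsilon=2^{-B}$ with $B$ a positive integer.*

*(i) Algorithm 1 can be run in $\chi(\varepsilon)\,(\ell+B)^{O(1)}$ bit operations.*

*(ii) Under the Strong Exponential Time Hypothesis, there is no $\eta\in(0,1)$ for which a deterministic algorithm always finds an $\varepsilon$-solution in $\chi(\varepsilon)^{1-\eta}(\ell+B)^{O(1)}$ bit operations.*

*Proof.* (i) The numbers defining $R$ are optimal values of linear programs, so they have polynomial length. By (11), only intervals of level at most $\log^+(9R/(4\varepsilon))$ are bisected. Hence every program (3) is a linear program of polynomial size. Keep $\mathcal M_k$ in a heap and apply Theorem 1.

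(ii) As in [19, 15], we use a quadratic expression to detect vertices, here those of a Klee–Minty cube [13]. Take a formula with $n$ variables and, without loss of generality, at most $n$ literals per clause. Put $\delta:=1/(4n)$ and $x_0=e_0=0$. Let $P\subset\mathbb R^n$ be given by

$$
\delta x_{k-1}\le x_k\le1-\delta x_{k-1}\qquad(k=1,\dots,n).
$$

It has $2^n$ vertices, one within $\delta$ of each point of $\{0,1\}^n$ in every coordinate. Define linear functions by $e_k:=x_k-\delta x_{k-1}+\delta^2e_{k-1}$. By induction, $x_k^2\le e_k\le x_k$ on $P$, and

$$
e_n-x_n^2=\sum_{k=1}^n\delta^{2(n-k)}(x_k-\delta x_{k-1})(1-\delta x_{k-1}-x_k). \tag{15}
$$

Take $f_1=1+x_n$, $f_2=1$, $f_3=2-x_n$ and $f_4=2+x_n-e_n$. On $P$ we have $f_4\in[2,3]$ and $f=1+(e_n-x_n^2)/f_4\ge1$.

Represent the literals by $x_k$ and $1-x_k$. Let $D$ consist of the points of $P$ at which the literals of each clause have sum at least $1/2$. If the formula is satisfiable, the corresponding vertex lies in $D$. In that case $f_*=1$, the image of $P$ is a certificate, and $\chi(\varepsilon)\le2^n$.

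Choose $B=O(n\log(4n))$ with $\varepsilon\le\delta^{2n+1}/24$, and suppose the formula is satisfiable. At an $\varepsilon$-solution, each product $(x_k-\delta x_{k-1})(1-\delta x_{k-1}-x_k)$ is at most $\delta/8$, by (15). Its two factors are nonnegative with sum at least $1/2$, so the smaller is at most $\delta/2$. Hence each $x_k$ is within $3\delta/2$ of $0$ or $1$. Rounding satisfies every clause, because an unsatisfied clause would have sum at most $3/8$.

Given an algorithm as in (ii), reject the formula if $D$ is empty. Otherwise run the algorithm for $2^{(1-\eta)n}(\ell+B)^{O(1)}$ steps, and accept exactly when it returns a point that rounds to a satisfying assignment. This decides satisfiability within a time excluded by the hypothesis. ∎
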